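# Nonlinear Expansions of Discount Factors: The Optimal Gain in Depth Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor expansions of discount factors evaluate a policy at discount $\gamma'$ by nesting evaluations at a smaller discount $\gamma$. With $\kappa=(1-\gamma)/(1-\gamma')$, they reach normalized error $\varepsilon$ at depth about $\kappa\ln(1/\varepsilon)$. We determine how far this depth can be reduced when each layer may make any finite number of exact $\gamma$-discounted evaluations, with rewards that are arbitrary statewise functions of earlier results. For $\gamma\ge1/2$, sufficiently large $\kappa$, and $e^{-\ln^2\kappa}\le\varepsilon\le1/10$, the optimal worst-case depth over finite Markov reward processes is
$$\Theta\!\left(\frac{\kappa\ln(1/\varepsilon)}{\ln\ln\kappa}\right).$$
Nonlinear expansions therefore beat all linear ones in depth by an unbounded factor, and this factor is only doubly logarithmic. The lower bound is an explicit Markov chain that relays a bit through its own faults. The upper bound is an existence result: its width is finite and independent of the number of states, but we do not estimate it.

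## 1 Introduction

Reinforcement learning agents often learn values at a discount $\gamma$ although their objective has a larger discount $\gamma'$. Tang, Rowland, Munos and Valko (2021) connect the two value functions through the series
$$V_{\gamma'}=\sum_{k\ge0}\big((\gamma'-\gamma)(I-\gamma P)^{-1}P\big)^kV_\gamma .\tag{1}$$
Each term is a $\gamma$-discounted value function whose reward comes from the preceding term. The first $K$ terms require $K$ nested evaluations and have normalized error at most $(1-1/\kappa)^K$, where $\kappa=(1-\gamma)/(1-\gamma')$ is the ratio of the horizons.

Eqn (1) uses the short-horizon evaluator in a restricted way. An agent could also learn many auxiliary values at once, and could multiply or threshold them before using them as rewards. Such operations can be powerful. In a deterministic chain with binary rewards and $\gamma<1/2$, a single exact value encodes the entire future. The familiar lower bounds for value iteration, which rely on a backup seeing only one step ahead, do not apply. We therefore ask: *how many nested evaluations at discount $\gamma$ are needed to recover $V_{\gamma'}$, if arbitrary processing is allowed between them?*

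**Main idea.** We treat the information that $k$ layers have not yet revealed as a message travelling toward the reward. Section 3 states the optimal depth. Section 4 constructs a chain in which the message travels quickly while remaining exactly hidden. Section 5 proves that no chain can improve on this speed by more than a constant factor. Complete proofs are in the appendices.

## 2 Background

A fixed policy induces a Markov reward process (MRP): a finite state set, a stochastic matrix $P$, and a reward vector $r$ with entries in $[0,1]$. We normalize the evaluator and the target as
$$R=(1-\gamma)(I-\gamma P)^{-1},\qquad v=(1-\gamma')(I-\gamma'P)^{-1}r .$$
Throughout, $1/2\le\gamma<\gamma'<1$. Since $R^{-1}=I+\frac{\gamma}{1-\gamma}(I-P)$,
$$v=R\big(\kappa'I-(\kappa'-1)R\big)^{-1}r,\qquad \kappa'=\kappa\gamma'/\gamma\in[\kappa,2\kappa].\tag{2}$$

**Expansions.** An *expansion of depth $K$* computes vector-valued features
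$$f_0=r,\qquad f_k=\big(f_{k-1},\;R\,g_k(f_{k-1})\big)\quad(1\le k\le K),$$
and outputs $g(f_K)$. The maps $g_k$ and $g$ are arbitrary maps between finite-dimensional Euclidean spaces, applied state by state, and $R$ acts on each coordinate. The maps may depend on $\gamma,\gamma',\varepsilon$, but not on the MRP.

An expansion is *$\varepsilon$-accurate* if $\|g(f_K)-v\|_\infty\le\varepsilon$ on every finite MRP. Because $(I-\gamma P)^{-1}P$ is affine in $R$, the first $K$ terms of Eqn (1) form an expansion of depth $K$ with linear maps.

## 3 The Optimal Depth of Expansions

**Theorem 1.** *There are universal constants $c,C,\kappa_0>0$ such that the following holds. Let $1/2\le\gamma<\gamma'<1$, $\kappa\ge\kappa_0$ and $e^{-\ln^2\kappa}\le\varepsilon\le1/10$.*

*(a) Every $\varepsilon$-accurate expansion has depth at least $c\,\kappa\ln(1/\varepsilon)/\ln\ln\kappa$.*

*(b) Some $\varepsilon$-accurate expansion with polynomial maps has depth at most $C\,\kappa\ln(1/\varepsilon)/\ln\ln\kappa$.*

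These assumptions on $\gamma,\gamma',\varepsilon$ remain in force below. We set $b=\lceil\ln^3\kappa\rceil$.

**Extension to black-box algorithms.** The lower bound does not depend on the statewise form of the maps.

**Proposition 2.** *Consider a deterministic algorithm that receives the state set and $r$, and makes $K$ adaptive rounds of arbitrary queries $u\mapsto Ru$. Suppose the number of queries per round is bounded independently of the MRP. If the algorithm returns $v$ to within $\varepsilon$ in sup norm on every finite MRP, then $K\ge c\,\kappa\ln(1/\varepsilon)/\ln\ln\kappa$.*

With one query per round, this shows that Eqn (1) is within a factor $O(\ln\ln\kappa)$ of the best dimension-free deterministic query count.

**The role of nonlinearity.** For comparison, a classical maximum-principle argument shows that the gain in Theorem 1(b) is unavailable to linear methods.

**Proposition 3.** *An $\varepsilon$-accurate expansion with affine maps has depth $\Omega(\kappa\ln(1/\varepsilon))$.*

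## 4 A Chain That Hides Its Value

### 4.1 Designing the evaluator first

Consider successively finer equivalence relations $\equiv_0,\equiv_1,\dots$ on the states. A kernel has *lookahead $d$* if, for every $k$, it maps functions constant on $\equiv_k$-classes to functions constant on $\equiv_{k+d}$-classes. Lookaheads add under composition.

We need $R$ to have small lookahead, although it averages over arbitrarily long trajectories. We therefore design $R$ and recover $P$ from it. Inequalities between matrices are entrywise.

**Lemma 4.** *If $Q$ is stochastic and $Q^2\le42Q$, then some stochastic $P$ has $R=(42I+Q)/43$.*

The condition requires one step to imitate two steps with comparable probability. A kernel of small lookahead must do this by guessing. Wrong guesses act as faults, so the dynamics must correct them.

### 4.2 A relay for one bit

Let $B=5b^2$, $L=13B^2$, and let $J\ge1$ be the number of blocks. A state consists of a *clock* $2Li+t\in\{0,\dots,2LJ\}$, with $0\le t<2L$, and a *tape* of bits $w_0,\dots,w_t$. The bit $w_d$ has *position* $Li+d$.

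Write $x\equiv_kx'$ if the clocks agree and all bits at positions at least $LJ-k$ agree. States with clock $2LJ$ are *terminal*. They are fixed by all the maps below and have reward $w_0$. All other rewards are zero.

Let $x_\sigma$ be the state with clock $0$ and $w_0=\sigma$. Then $r$ is constant on $\equiv_0$-classes, and $x_0\equiv_kx_1$ for all $k<LJ$.

A *run* is a maximal interval of ones. It is *short* if it avoids cell $0$ and has length at most $B$, and *long* otherwise.

**Regular steps.** The map $F$ acts as follows.

1. Advance the clock by one and append a zero.
2. If there is a run, let $[y,z]$ be the rightmost one. Set $w_{z+1}=1$. If that run was short, then set $w_y=w_{y+1}=0$.
3. If the tape has reached cell $2L$, end the block: replace the tape by a single bit, equal to $1$ exactly when more than half of $w_{L+1},\dots,w_{2L}$ are ones.

Thus the rightmost run grows by one cell if it is long, and shrinks by one cell if it is short.

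**Faults.** A fault is specified by integers $1\le s\le b$ and $0\le u\le b$, and two possibly empty intervals $I_1,I_0\subseteq[1,2L]$ of length at most $2b$. It does nothing if $t+s>2L$. Otherwise it acts as follows.

1. Advance the clock by $s$ and append $s$ zeros.
2. Erase the $u$ rightmost ones outside cell $0$, or all of them if there are fewer.
3. Fill the existing cells of $I_1$ with ones, and then those of $I_0$ with zeros.
4. If the tape has reached cell $2L$, end the block as above.

There are $A_0\le b(b+1)(4Lb+1)^2$ faults. Let $E$ be the kernel that applies a uniformly random one.

### 4.3 Mixing steps and faults

Identify $F$ with its transition matrix, and set
$$a_n=\frac{4^{-n}}{(n+1)^2},\qquad A=2(16A_0)^2,\qquad \theta=\frac1{100AL},\qquad m=\lceil\log_2(3A/\theta)\rceil .$$
Define
$$N=\frac{\sum_{n\ge0}a_nE^n}{\sum_{n\ge0}a_n},\qquad G_m=\sum_{n=0}^ma_nF^n,\qquad Q=\frac{G_m+\theta\,G_mNG_m}{Z},$$
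where $Z\in[1,2]$ makes $Q$ stochastic. Since $A$ and $L$ are polynomial in $b$, we have $m=O(\ln\ln\kappa)$.

**Lemma 5.** *The kernel $Q$ has lookahead $4m$ and satisfies $Q^2\le42Q$.*

**Lemma 6.** *Started at $x_\sigma$, the $Q$-chain reaches the terminal state with bit $\sigma$ within $128LJ$ steps, except with probability at most $\pi=128LJ(e^{-L/2}+2^{1-b})$.*

The bit arrives in $O(LJ)$ steps, but an expansion needs $LJ/(4m)$ layers to see it. Choosing $LJ$ proportional to $\kappa\ln(1/\varepsilon)$ gives Theorem 1(a). See Appendix A.

## 5 A Speed Limit for Hidden Information

### 5.1 One chain for all MRPs

A compactness argument reduces Theorem 1(b) to a statement about indistinguishable states.

**Lemma 7.** *There are a compact metric space $\mathcal X$, a Feller kernel $P$ on it, a continuous reward $r:\mathcal X\to[0,1]$, and continuous maps $\phi_0,\phi_1,\dots$ into compact metric spaces, generating increasing $\sigma$-fields $\mathcal F_k$, such that:*

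*(i) $r$ is $\mathcal F_0$-measurable, and $R$ maps bounded $\mathcal F_k$-measurable functions to $\mathcal F_{k+1}$-measurable functions;*

*(ii) if $|v(x)-v(x')|\le\varepsilon$ whenever $\phi_K(x)=\phi_K(x')$, then there is an $\varepsilon$-accurate expansion of depth $K$ with polynomial maps.*

### 5.2 A budget for leaked information

We work on this space, with
$$j=\lfloor\tfrac1{20}\ln\ln\kappa\rfloor,\qquad W=5R(4I+R)^{-1},\qquad \nu=\tfrac12(R^2+R^3),\qquad S=\tfrac12\nu+\tfrac12RW^j .$$
Since $W^{-1}=I+\frac45\frac{\gamma}{1-\gamma}(I-P)$, the operator $W$ is the normalized evaluator for a smaller discount. Hence $W$ and $S$ are Markov kernels. One step of $S$ covers order $j$ short horizons.

On $\mathcal F_k$, the measure $\nu(x,\cdot)$ depends only on $\phi_{k+3}(x)$. Consider the densities on $\mathcal F_k$ of $S(x',\cdot)$ with respect to this measure, over all $x'$ with $\phi_{k+3}(x')=\phi_{k+3}(x)$. All are at least $1/2$. Let $D_k(x)$ be twice the squared diameter of this set in $L^2(\nu(x,\cdot))$. It measures how much information can cross more than three levels in one step.

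**Lemma 8.** *For every $x$, $\sum_{k\ge0}D_k(x)\le e^{10j}$.*

The bound does not depend on the number of levels.

### 5.3 Dissipation across levels

The next lemma shows that an observer with a bounded budget cannot learn a martingale almost perfectly. All random variables take values in standard Borel spaces.

**Lemma 9.** *Let $\mathcal G_s\subseteq\mathcal H_s$ be filtrations with $\mathcal G_{s+1}=\mathcal G_s\vee\sigma(Y_{s+1})$. Suppose $\mathcal G_s$ determines a probability measure $\nu_s$, a finite number $\Delta_s$, and a closed convex set of $\nu_s$-densities. Suppose these densities are at least $1/2$, their squared $L^2(\nu_s)$-diameter is at most $\Delta_s/2$, and they include the conditional density of $Y_{s+1}$ given $\mathcal H_s$.*

*Let $\zeta_s$ be bounded and $\mathcal H_s$-measurable, with $\zeta_0=0$ and $\mathbb E[\zeta_{s+1}\mid\mathcal H_s,Y_{s+1}]=\zeta_s$. Then, for $\Lambda=\sum_{s<T}\Delta_s$ and every $\ell\ge0$,*
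$$\mathbb E\big[\zeta_T^2\mathbf 1_{\Lambda\le\ell}\big]\le e^{2\ell/3}\big(\mathbb E\zeta_T^2\big)^{2/3}\big(\mathbb E\operatorname{Var}(\zeta_T\mid\mathcal G_T)\big)^{1/3}.$$

Now fix states $x_+,x_-$. Draw a uniform sign $\xi$ and run the $S$-chain $(X_t)$ from $x_\xi$. Define
$$\mathcal J_{k,t}=\sigma\big(\phi_k(X_0),\dots,\phi_k(X_t)\big),\qquad \mathcal I(k,t)=\big\|\mathbb E[\xi\mid\mathcal J_{k,t}]\big\|_2 .$$
Set $T=\lfloor\kappa/j\rfloor$, $\delta=40\cdot2^{j-b/5}$ and $\eta=2T^2\sqrt\delta$.

**Lemma 10.** *For all $k,t\ge0$,*
$$\mathcal I(k,t+T)\le\mathcal I(k+4T,t)+\tfrac14\,\mathcal I(k+4T,t+T)+\eta .$$

The proof considers about $T$ observers, each of whom sees three fewer levels at every step. By Lemma 8, a typical observer has total budget $e^{O(j)}=o(\ln T)$. Lemma 9 then prevents most new information from passing all of them.

Iterating Lemma 10 shows that information crosses $O(1)$ levels per step of $S$. This saves the factor $j$ in Theorem 1(b). See Appendix B.

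## 6 Related Work

**Multiple discount factors.** The closest work is Tang et al. (2021), whose expansion and error bound we start from. Romoff et al. (2019) and Janner et al. (2020) also build long-horizon predictions from short-horizon ones. The contraction factor in Eqn (1) appears in multi-step greedy planning (Efroni et al., 2018) and in the inner–outer PageRank iteration (Gleich et al., 2010). Our expansions are feed-forward compositions of general value functions, in the spirit of Sutton and Tanner (2004) and Schlegel et al. (2021).

**Oracle lower bounds.** Goyal and Grand-Clément (2023) and Lee and Ryu (2025) prove lower bounds for one-step Bellman oracles under a span condition. The latter note that algorithms outside the span might do better. Dereziński et al. (2026) need no span condition, but study matrix–vector products with general matrices. We are not aware of a published bound for nested nonlinear use of an exact discounted evaluator. Proposition 2 uses the resisting-oracle method of Nemirovski and Yudin (1983).

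**Borrowed techniques.** Lemma 7 adapts the compactness and Stone–Weierstrass argument used for graph neural networks (Böker et al., 2023). The relay viewpoint comes from work on information velocity (Ling and Scarlett, 2021) and on dissipation under input constraints (Polyanskiy and Wu, 2016). Comparing information at neighbouring levels is also central to Lacker (2023). Eroding small islands of errors is a standard device in reliable cellular automata (Gács, 1986). The weights $a_n$ use a standard convolution property of subexponential sequences.

## 7 Conclusion

In the stated parameter range, the depth of the Taylor expansion can be reduced by a factor of order $\ln\ln\kappa$, and by no more. The gain requires nonlinearity. It is asymptotic, and we make no claim of a practical speedup.

The results concern policy evaluation with exact evaluations at a single discount. Theorem 1(b) does not reduce the total number of evaluations, for which a gap of order $\ln\ln\kappa$ remains. Proposition 2 does not cover randomized algorithms or query budgets that grow with the number of states.

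# APPENDICES

## A Proofs for the Lower Bound

### Proof of Lemma 4

Put $R=(42I+Q)/43$ and $P=\gamma^{-1}(I-(1-\gamma)R^{-1})$. The rows of $P$ sum to one. Expand $R^{-1}=\frac{43}{42}\sum_i(-Q/42)^i$ and pair consecutive terms:
$$\gamma P=\Big(1-\tfrac{43}{42}(1-\gamma)\Big)I+\tfrac{43}{42}(1-\gamma)\sum_{i\text{ odd}}42^{-i}Q^{i-1}\Big(Q-\tfrac1{42}Q^2\Big)\ge0 .\qquad\square$$

### Proof of Lemma 5

**Lookahead.** Under $F$, the new value of cell $d$ depends only on the clock and the old cells with index at least $d-2$. Under a fault, it depends only on the clock and the old cells with index at least $d$. The bit created at the end of a block depends only on bits at larger positions. Hence $F$ has lookahead $2$, $N$ has lookahead $0$, and $Q$ has lookahead $4m$.

**Faults imitate steps.** Consider $s\le b$ regular steps within one block. A short rightmost run remains short and rightmost, and loses one cell per step until it vanishes. The steps therefore delete some rightmost runs, of total length $u\le s$.

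The remaining $s'=s-u$ steps turn the next run $[y,z]$, if there is one, into $[y,z+s']$ or $[y+2s',z+s']$. One fault has the same effect: take $I_1=[z+1,z+s']$, and take $I_0$ empty or equal to $[y,y+2s'-1]$, respectively.

Now cut any $n$ regular steps where the clock is a multiple of $b$, and ignore steps after termination. Since $b$ divides $2L$, this gives at most $n/b+2$ pieces, each imitated by one fault. We have $a_k\ge16^{-k}$ and $\sum_ka_k\le4/3$. Also $16A_0\le2^b$ for large $\kappa$. Therefore
$$F^n\le\tfrac43(16A_0)^{n/b+2}N\le A\,2^nN .$$
For $G=\sum_{n\ge0}a_nF^n$, this gives
$$G\le2AN,\qquad G-G_m\le A2^{-m}N\le\tfrac\theta3N .\tag{3}$$

**Squaring.** The inequality $(xy)^{-2}\le2(x^{-2}+y^{-2})/(x+y)^2$ gives $\sum_{i\le n}a_ia_{n-i}\le7a_n$. Thus $G^2\le7G$ and $N^2\le7N$.

Let $H=G+\theta GNG$ and $H_m=G_m+\theta G_mNG_m$. By Eqn (3), $NG^2N\le14AN^3\le686AN$. Since $A\theta\le1/100$,
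$$H^2\le7G+(14+686A\theta)\,\theta GNG\le21H .$$
Also,
$$H-H_m=(G-G_m)+\theta\big[(G-G_m)NG+G_mN(G-G_m)\big]\le\tfrac\theta3(1+196A\theta)N\le\theta N\le H_m .$$
So $H_m^2\le21H\le42H_m$. Dividing by $Z^2$ and using $Z\ge1$ gives $Q^2\le42Q$. $\square$

### Proof of Lemma 6

**A block with at most $b$ faults preserves its bit.** These faults flip at most $5b^2=B$ cells in total, counted with repetition. They advance the clock by at most $b^2$.

Suppose $w_0=0$. While there are at most $B$ ones, all runs are short, so regular steps do not increase the number of ones. Hence there are never more than $B<L/2$ ones, and the block outputs $0$.

Suppose $w_0=1$. Let $\Psi$ be the number of ones in long runs minus the number in short runs, not counting cell $0$. Initially $\Psi=0$, and each regular step increases $\Psi$ by one.

A single flip affects its own cell and reclassifies at most two pieces of length at most $B$. It therefore changes $\Psi$ by at most $4B+1\le5B$. Just before the majority is taken,
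$$\Psi\ge2L-b^2-5B^2\ge2L-6B^2 .$$
At most $6B^2<L/2$ cells are then zero, and the block outputs $1$.

**Every block has few faults.** A step of $Q$ applies a random word in $F$ and the faults, drawn independently of the state and of other steps. The word is exactly $F$ with probability at least $a_1/Z\ge1/32$. Its number $k$ of faults satisfies $\mathbb E\,2^k\le1+2\theta$. Consequently:

- A given window of $128L$ steps contains fewer than $2L$ words equal to $F$ with probability at most $e^{-L/2}$, by Chernoff's bound.
- A given window of $128L+1$ steps contains more than $b$ faults with probability at most $2^{-b}(1+2\theta)^{128L+1}\le2^{1-b}$.

Except with probability $\pi$, neither event occurs for any window starting in the first $128LJ$ steps. In that case the chain terminates within $128LJ$ steps. Fewer than $128L$ steps both start and end inside any one block, so at most $128L+1$ steps meet it. Each block therefore has at most $b$ faults. $\square$

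### Proof of Theorem 1(a)

Take $J=\lfloor\kappa\ln(1/(4\varepsilon))/(5632L)\rfloor$, so that $LJ=\Theta(\kappa\ln(1/\varepsilon))$. Obtain $P$ from Lemmas 4 and 5. By Eqn (2), $v=RU$, where
$$U=(1-\lambda)(I-\lambda Q)^{-1}r,\qquad\lambda=\frac{\kappa'-1}{\kappa'+42}\ge e^{-44/\kappa}.$$
If $\tau$ is the termination time of the $Q$-chain, then $U(x)$ is the expectation of $\lambda^\tau$ times the terminal bit. Lemma 6 gives
$$U(x_1)-U(x_0)\ge\lambda^{128LJ}-2\pi\ge4\varepsilon-2\pi>2\varepsilon ,$$
because $\pi=e^{-\Omega(\ln^3\kappa)}<\varepsilon$.

At both initial states $r=0$, so $QU=U/\lambda$ there. Hence $v$ equals $U$ times the common factor $(42+1/\lambda)/43\ge1$, and $v(x_1)-v(x_0)>2\varepsilon$.

Since $R$ has lookahead $4m$, the output of a depth-$K$ expansion is constant on $\equiv_{4mK}$-classes. An $\varepsilon$-accurate output must separate $x_0$ from $x_1$. Thus $4mK\ge LJ$, and $m=O(\ln\ln\kappa)$ completes the proof. $\square$

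## B Proofs for the Upper Bound

### Proof of Lemma 7

Let $\Omega$ be the set of all pairs consisting of an MRP on some $\{1,\dots,n\}$ and one of its states. The operator $P$ acts on $\ell^\infty(\Omega)$, one MRP at a time. Let $\mathcal B$ be the smallest closed $P$-invariant subalgebra containing $1$ and $r$.

This algebra is separable. By Gelfand duality, $\mathcal B=C(\mathcal X)$ for a compact metric space $\mathcal X$ in which $\Omega$ has dense image. The operator $P$ is positive and preserves constants, so it is a Feller kernel. The series for $R$ and $v$ converge in norm, so $v$ is continuous.

Let $\mathcal A_0$ consist of the polynomials in $r$. Let $\mathcal A_{k+1}$ be the algebra generated by $\mathcal A_k\cup R\mathcal A_k$. Every element of $\mathcal A_K$ is the output of a depth-$K$ expansion with polynomial maps. Let $\phi_k$ list a countable dense subset of $\mathcal A_k$, with the lists nested. The monotone class theorem gives (i).

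For (ii), $v$ is within $\varepsilon/2$ of a constant on each fibre of $\phi_K$. By compactness, it is within $0.6\varepsilon$ of that constant on the preimage of a neighbourhood in $\phi_K(\mathcal X)$. A partition of unity gives a continuous function of $\phi_K$ within $0.6\varepsilon$ of $v$. By Stone–Weierstrass, some element of $\mathcal A_K$ is within $\varepsilon$ of $v$ on $\mathcal X$, and hence on $\Omega$. $\square$

**Measurability.** The fields $\mathcal F_k$ are countably generated, so we may take all densities jointly measurable. The function $D_k$ is Borel. Indeed, $D_k(x)/2$ is the supremum, over a countable dense set of $f\in\mathcal A_k$, of
$$\max_{x',x''}\ \big\{2\big(Sf(x')-Sf(x'')\big)-\nu f^2(x')\big\},$$
where $x',x''$ range over the $\phi_{k+3}$-fibre of $x$. Each such maximum is upper semicontinuous in $\phi_{k+3}(x)$.

### Two facts about $W$

Inverting the definition of $W$ gives $R=\sum_{n\ge1}4\cdot5^{-n}W^n$. Hence, as kernels,
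$$W^n\le5^nR/4\quad(n\ge1),\qquad RW^j\le5^jR .\tag{4}$$
Since $R^2\ge(1-\gamma)R$, the densities defining $D_k$ exist and are bounded.

Expanding in the other direction gives
$$W^n=\sum_{i\ge n}c_{n,i}R^i,\qquad\sum_i|c_{n,i}|\,3^i=15^n .\tag{5}$$

### Proof of Lemma 8

**Step 1: likelihood martingales.** Let $h^y_{i,k}$ be the density of $R^i(y,\cdot)$ with respect to $R(y,\cdot)$ on $\mathcal F_k$, with $h^y_{i,k}=1$ for $k<0$. This is a martingale in $k$.

Both kernels run $P$ for a random time. The likelihood ratio of the two time distributions at $t$ is $\binom{t+i-1}{i-1}(1-\gamma)^{i-1}$, and $h^y_{i,k}$ is a conditional expectation of this ratio. By Jensen's inequality and Euler's hypergeometric transformation,
$$\|h^y_{i,k}\|^2\le(1-\gamma)^{2i-1}\sum_{t\ge0}\binom{t+i-1}{i-1}^2\gamma^t=\sum_{l<i}\binom{i-1}{l}^2\gamma^l\le4^{i-1},$$
where norms are in $L^2(R(y,\cdot))$.

Put $\alpha_{k,i}(y)=\|h^y_{i,k}-h^y_{i,k+1-i}\|$. Orthogonality of martingale increments gives $\sum_k\alpha_{k,i}^2\le(i-1)4^{i-1}\le9^i$. Define
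$$\beta_k=\sum_{n=1}^j\sum_i|c_{n,i}|\,\alpha_{k,i}.$$
Minkowski's inequality and Eqn (5) give, at every state,
$$\sum_k\beta_k^2\le\Big(\sum_{n=1}^j15^n\Big)^2\le256^j .\tag{6}$$

**Step 2: approximations with lookahead one.** Fix $k$ and a bounded $\mathcal F_k$-measurable function $f$. Set $g_0=f$, and for $1\le n\le j$ set
$$g_n(y)=\sum_ic_{n,i}\int f\,h^y_{i,k+1-i}\,dR(y,\cdot).$$
By Lemma 7(i), $\phi_{k+1}(y)$ determines $R^i(y,\cdot)$ on $\mathcal F_{k+1-i}$, and $R(y,\cdot)$ on $\mathcal F_k$. Thus $g_n$ is bounded and $\mathcal F_{k+1}$-measurable. By Cauchy–Schwarz, the errors $e_n=W^nf-g_n$ satisfy
$$e_0=0,\qquad|e_n|\le\beta_k\,(Rf^2)^{1/2}.\tag{7}$$

**Step 3: transferring the error across a fibre.** Since $(4I+R)W=5R$, the residual
$$\rho_n:=(4I+R)e_{n+1}-5Re_n=5Rg_n-(4I+R)g_{n+1}$$
is $\mathcal F_{k+2}$-measurable. Therefore $R|\rho_n|$ is constant on each fibre of $\phi_{k+3}$.

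Multiplying the definition of $\rho_n$ by $W/5$ gives $Re_{n+1}=WRe_n+\frac15W\rho_n$. Hence $Re_j=\frac15\sum_{n<j}W^{j-n}\rho_n$. For any $x'$ in the $\phi_{k+3}$-fibre of $x$, Eqn (4) yields
$$|Re_j(x')|\le\frac{5^j}{16}\max_{n<j}R|\rho_n|(x).$$
By Eqn (7) and Cauchy–Schwarz,
$$R|\rho_n|\le4(R\beta_k^2)^{1/2}(R^2f^2)^{1/2}+6(R^2\beta_k^2)^{1/2}(R^3f^2)^{1/2}\le6\sqrt2\,\big((R+R^2)\beta_k^2\big)^{1/2}(\nu f^2)^{1/2}.$$

Now $Sf=\frac12\nu f+\frac12Rg_j+\frac12Re_j$, and the first two terms are constant on the fibre. For $x',x''$ in the fibre, we obtain
$$|Sf(x')-Sf(x'')|^2\le\tfrac9{32}\,25^j\,(R+R^2)\beta_k^2(x)\;\nu f^2(x).$$
By duality, $D_k(x)\le25^j(R+R^2)\beta_k^2(x)$. Summing with Eqn (6) gives $\sum_kD_k(x)\le2\cdot6400^j\le e^{10j}$. $\square$

### Proof of Lemma 9

Let $u_s=\mathbb E[\zeta_s^2\mid\mathcal G_s]$ and $d_s=\operatorname{Var}(\zeta_s\mid\mathcal G_s)$. Define $\Phi(u,d)=u^{3/2}d^{-1/2}$, with $\Phi(0,0)=0$ and $\Phi(u,0)=\infty$ for $u>0$. We show
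$$\mathbb E[\Phi(u_{s+1},d_{s+1})\mid\mathcal G_s]\le(1+\Delta_s)\Phi(u_s,d_s)+\mathbb E[(\zeta_{s+1}-\zeta_s)^2\mid\mathcal G_s].\tag{8}$$

**Observing $Y_{s+1}$.** Condition on $\mathcal G_s$. Let $\mu$ be the law of the $\mathcal H_s$-history $\omega$, and let $h_\omega$ be the density of $Y_{s+1}$ given $\omega$. Let $u(y),d(y)$ be the second moment and variance of $\zeta_s$ after observing $Y_{s+1}=y$. We claim that
$$\mathbb E\,\Phi(u(Y_{s+1}),d(Y_{s+1}))\le(1+\Delta_s)\Phi(u_s,d_s).$$
This is immediate if $d_s=0$. Otherwise, define the densities $\bar h=\int h_\omega\,d\mu$ and $h_*=u_s^{-1}\int\zeta_s(\omega)^2h_\omega\,d\mu$, and the probability measure
$$\mu_2(d\omega,d\omega')=\frac{(\zeta_s(\omega)-\zeta_s(\omega'))^2}{2d_s}\,\mu(d\omega)\mu(d\omega').$$
Bayes' rule gives
$$u(y)=u_s\frac{h_*(y)}{\bar h(y)},\qquad d(y)=d_s\frac{\int h_\omega(y)h_{\omega'}(y)\,d\mu_2}{\bar h(y)^2}.$$
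By Jensen's inequality and the arithmetic–geometric mean inequality,
$$\frac{\int\Phi(u(y),d(y))\,\bar h\,d\nu_s}{\Phi(u_s,d_s)}\le\iint h_*\sqrt{\frac{h_*\bar h}{h_\omega h_{\omega'}}}\,d\nu_s\,d\mu_2\le\frac12\iint\Big(\frac{h_*^2}{h_\omega}+\frac{h_*\bar h}{h_{\omega'}}\Big)d\nu_s\,d\mu_2 .$$
Any three densities in the convex set satisfy
$$\int\frac{h_1h_2}{h_3}\,d\nu_s=1+\int\frac{(h_1-h_3)(h_2-h_3)}{h_3}\,d\nu_s\le1+\Delta_s .$$
This proves the claim.

**Adding the increment.** Passing from $\zeta_s$ to $\zeta_{s+1}$ adds the same quantity $a=\mathbb E[(\zeta_{s+1}-\zeta_s)^2\mid\mathcal G_{s+1}]$ to $u(y)$ and $d(y)$. With $\Gamma=(u+a)/(d+a)\ge1$,
$$\frac{\partial}{\partial a}\Phi(u+a,d+a)=\tfrac32\Gamma^{1/2}-\tfrac12\Gamma^{3/2}\le1 .$$
This proves Eqn (8).

Multiply Eqn (8) by $\exp(-\sum_{s'\le s}\Delta_{s'})$, take expectations, and sum over $s$. Since $\zeta$ is a martingale starting at zero, $\mathbb E[e^{-\Lambda}\Phi(u_T,d_T)]\le\mathbb E\zeta_T^2$. In particular $\Phi(u_T,d_T)$ is almost surely finite, and $u_T=\Phi(u_T,d_T)^{2/3}d_T^{1/3}$. Hölder's inequality on the $\mathcal G_T$-measurable event $\{\Lambda\le\ell\}$ finishes the proof. $\square$

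### Representing the target through $S$

Let $\chi$ be a probability generating function. Drop from $\chi(W)$ the powers $W^n$ with $n>b/5$. Their total weight is at most $\chi(2)2^{-b/5}$. Truncate the remaining powers at degree $b$ in Eqn (5), each with error at most $15^{b/5}3^{-b}\le2^{-b/5}$. In the operator norm on bounded functions, this shows that
$$\chi(W)\text{ is within }2\chi(2)2^{-b/5}\text{ of a polynomial in }R\text{ of degree at most }b.\tag{9}$$

Write $S=\chi_S(W)$, using $R=4W(5I-W)^{-1}$. Then $\chi_S(0)=0$, $\chi_S(2)\le5\cdot2^j$ and $\chi_S'(1)\ge j/2$.

Put $p=4/(5\kappa')$, $z_0=1/(1-p)$ and $q=1/\chi_S(z_0)$. Eqn (2) becomes $v=pW(I-(1-p)W)^{-1}r$. The divided difference
$$\Xi(z)=\frac{\chi_S(z_0)-\chi_S(z)}{z_0-z}$$
has nonnegative coefficients. By convexity $\Xi(1)\ge\chi_S'(1)\ge1$, and $\Xi(2)\le2\chi_S(2)$ since $z_0\le3/2$. Thus $\psi(z)=z\,\Xi(z)/\Xi(1)$ is a probability generating function with $\psi(2)\le20\cdot2^j$. Moreover,
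$$\frac{pz}{1-(1-p)z}\big(1-q\chi_S(z)\big)=(1-q)\psi(z),$$
because both sides are multiples of $z\,\Xi(z)$ and agree at $z=1$. Therefore
$$v=(1-q)\sum_{t\ge0}q^tS^tf_*,\qquad f_*=\psi(W)r\in[0,1].\tag{10}$$

By Eqn (9), both $S$ and $\psi(W)$ are within $\delta$ of polynomials in $R$ of degree at most $b$. Finally, $1/q\ge1+jp/2\ge1+j/(5\kappa)$, so $q^T\le e^{-1/6}$ for large $\kappa$.

### Proof of Lemma 10

**The observers.** For $0\le z,s\le T$, define
$$\mathcal G^z_s=\mathcal J_{k+4T,t}\vee\sigma\big(\phi_{k+z+3(T-s')}(X_{t+s'}):0\le s'\le s\big),$$
$$m^z_s=\mathbb E[\xi\mid\mathcal G^z_s]-\mathbb E[\xi\mid\mathcal J_{k+4T,t}].$$
Then $m^z_0=0$, and $m^z_T$ is a martingale in $z$. Put $\iota=\|m^T_T\|_2$. Since $\mathcal J_{k,t+T}\subseteq\mathcal G^0_T$ and $\mathcal G^T_T\subseteq\mathcal J_{k+4T,t+T}$,
$$\mathcal I(k,t+T)\le\mathcal I(k+4T,t)+\|m^0_T\|_2,\qquad\|m^0_T\|_2\le\iota\le\mathcal I(k+4T,t+T).$$
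The lemma follows at once if $\iota\le\eta$. We assume $\iota>\eta$ and prove $\|m_T^0\|_2\le\iota/4$.

Fix $0\le z\le T-b$. We apply Lemma 9 with
$$\mathcal G_s=\mathcal G^z_s,\qquad\mathcal H_s=\mathcal G^{z+b}_s,\qquad Y_{s+1}=\phi_l(X_{t+s+1}),\qquad l=k+z+3(T-s-1).$$
The field $\mathcal G_s$ determines $\phi_{l+3}(X_{t+s})$. The law of $Y_{s+1}$ given $\mathcal H_s$ is a mixture of its laws under $S(x',\cdot)$ over that fibre. So we may take $\Delta_s=D_l(X_{t+s})$.

Call the total budget $\Lambda^z$. For fixed $s$, distinct $z$ give distinct $l$. Hence Lemma 8 gives, on every path,
$$\sum_z\Lambda^z\le Te^{10j}.\tag{11}$$

**Correcting the martingale.** Let $o_s=\mathbb E[\xi\mid\mathcal H_s,Y_{s+1}]-\mathbb E[\xi\mid\mathcal H_s]$. Write $o_s=g(X_{t+s+1})$, where the random function $g$ is determined by $\mathcal H_s$, is $\mathcal F_l$-measurable, and satisfies $|g|\le2$. By the Markov property,
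$$\mathbb E\,o_s^2=\mathbb E\big[(\xi-\mathbb E[\xi\mid\mathcal H_s])\,Sg(X_{t+s})\big].$$
Replace $S$ by its polynomial approximation of degree at most $b$. The second factor then becomes $\mathcal H_s$-measurable, and the expectation vanishes. Thus $\mathbb E\,o_s^2\le4\delta$.

The process $\zeta_s=m^{z+b}_s-\sum_{s'<s}o_{s'}$ satisfies the hypotheses of Lemma 9, and
$$\|\zeta_T-m_T^{z+b}\|_2\le2T\sqrt\delta\le\iota/T .$$
In particular $\|\zeta_T\|_2\le2\iota$, and
$$\mathbb E\operatorname{Var}(\zeta_T\mid\mathcal G_T^z)\le2\|m_T^{z+b}-m_T^z\|_2^2+2\iota^2/T^2 .$$
There are at least $T/2$ values of $z$, and orthogonality gives $\sum_z\|m_T^{z+b}-m_T^z\|_2^2\le b\,\iota^2$. So the average over $z$ of this expected variance is at most $6b\,\iota^2/T$.

**Averaging.** Take $\ell=\frac14\ln T$. The event $\{\Lambda^z>\ell\}$ lies in $\mathcal G_T^{z+b}$. By conditional Jensen,
$$\|m_T^0\|_2^2\le\|m_T^{z+b}\|_2^2\le\mathbb E\big[(m_T^T)^2\mathbf 1_{\Lambda^z>\ell}\big]+2\,\mathbb E\big[\zeta_T^2\mathbf 1_{\Lambda^z\le\ell}\big]+2\iota^2/T^2 .$$
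Average over $z$. Use Eqn (11) for the first term, and Lemma 9 with concavity of the cube root for the second:
$$\frac{\|m_T^0\|_2^2}{\iota^2}\le\frac{8e^{10j}}{\ln T}+2\cdot4^{2/3}\,T^{1/6}\Big(\frac{6b}{T}\Big)^{1/3}+\frac2{T^2}.$$
Since $e^{10j}\le\sqrt{\ln\kappa}$, the right side tends to zero as $\kappa\to\infty$. It is at most $1/16$ for $\kappa\ge\kappa_0$. $\square$

### Proof of Theorem 1(b)

Let $M=4\lceil12\ln(1/\varepsilon)\rceil$ and $K=b+4TM$. Then $K=O(\kappa\ln(1/\varepsilon)/\ln\ln\kappa)$.

Suppose $\phi_K(x_+)=\phi_K(x_-)$. For $0\le n\le M$, put $y_{n,i}=\mathcal I(K-4Tn,iT)$. Then $y_{n,0}=0$ and $y_{0,i}\le1$. Lemma 10 gives
$$y_{n+1,i+1}\le y_{n,i}+\tfrac14y_{n,i+1}+\eta .$$
Induction on $n$ yields $y_{n,i}\le4^i2^{-n}+2^{n+1}\eta$. Since $\mathcal I(k,t)$ is nondecreasing in $t$,
$$\mathcal I(b,t)\le2^{-M/2}+2^{M+1}\eta\qquad\text{for all }t\le MT/4 .$$

The function $f_*$ is within $\delta$ of an $\mathcal F_b$-measurable function with values in $[0,1]$. Therefore
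$$|S^tf_*(x_+)-S^tf_*(x_-)|=2\,|\mathbb E[\xi f_*(X_t)]|\le2\,\mathcal I(b,t)+2\delta .$$
The terms of Eqn (10) with $t>MT/4$ have total weight at most $q^{MT/4}\le e^{-M/24}\le\varepsilon^2$. Hence
$$|v(x_+)-v(x_-)|\le\varepsilon^2+2^{1-M/2}+2^{M+2}\eta+2\delta\le\varepsilon .$$
The last step uses $M=O(\ln^2\kappa)$ and $\delta,\eta=e^{-\Omega(\ln^3\kappa)}$. Lemma 7(ii) completes the proof. $\square$

## C Proofs of the Further Results

### Proof of Proposition 2

Let $(\bar P,\bar r)$ be the MRP of Appendix A, with $n$ states and evaluator $\bar R$. Let $\Pi_k$ be its partition into $\equiv_{4mk}$-classes. Suppose $4mK<LJ$ and each round has at most $d$ queries.

We will answer consistently with a larger MRP of the form
$$P(x,\cdot)=\sum_{a'}\bar P(a(x),a')\,\mu_{a'},\qquad r(x)=\bar r(a(x)).$$
Here $a(x)$ is a base state, and $\mu_{a'}$ is a probability measure on $a^{-1}(a')$. In such an MRP, $v(x)=\bar v(a(x))$. With $\bar u(a')=\int u\,d\mu_{a'}$, we also have
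$$Ru(x)=(1-\gamma)u(x)+\big[(\bar R-(1-\gamma)I)\bar u\big](a(x)).\tag{12}$$

After $k$ rounds, we maintain the following invariant. Each state is assigned to a class of $\Pi_k$. Each class owns at least $(2^dn)^{K+1-k}$ probability measures on its states. These measures have disjoint supports and agree on the mean of every earlier query.

Initially we use point masses. We also add one spare state, outside all supports, which always follows the class containing $x_0$ and $x_1$. The initial assignment determines $r$.

Given a query $u$, sort the measures of each class by their mean of $u$. Pair measures from the lower half with measures from the upper half, and mix each pair so that its mean equals a fixed median. This halves the number of measures and preserves all earlier means.

After doing this for every query of round $k+1$, divide each class's measures evenly among its subclasses in $\Pi_{k+1}$. States in a support follow their measure. The remaining states, other than the spare one, are assigned to subclasses arbitrarily.

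All later measures are mixtures of the current ones. So, for each query of this round, $\bar u$ is now determined and constant on the classes of $\Pi_k$. By Eqn (12) and the lookahead of $\bar R$, the answer depends only on the assignment to $\Pi_{k+1}$. We return it.

After $K$ rounds, divide once more into individual base states, and choose one measure for each. The spare state may be assigned to either $x_0$ or $x_1$ without changing any answer. Its two possible values differ by more than $2\varepsilon$, so the algorithm fails on one of the two MRPs. $\square$

### Proof of Proposition 3

An affine expansion outputs $p(R)r+c_0\mathbf 1$ for a polynomial $p$ of degree at most $K$. Taking differences of rewards gives
$$\big\|(1-\gamma')(I-\gamma'P)^{-1}-p(R)\big\|_\infty\le2\varepsilon .$$
The eigenvalues of cyclic permutation matrices are dense in the unit circle. Hence
$$e(z)=\frac{1-\gamma'}{1-\gamma'z}-p\Big(\frac{1-\gamma}{1-\gamma z}\Big)$$
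has modulus at most $2\varepsilon$ there. The function
$$e(z)\,\frac{1-\gamma'z}{z-\gamma'}\Big(\frac{1-\gamma z}{z-\gamma}\Big)^K$$
has the same modulus on the circle and is analytic outside it, including at infinity. The maximum principle at $z=1/\gamma'$ gives
$$2\varepsilon\ge\frac{\gamma'}{1+\gamma'}\Big(\frac{\gamma'-\gamma}{1-\gamma\gamma'}\Big)^K\ge\frac13\Big(1-\frac2\kappa\Big)^K .$$
Since $\varepsilon\le1/10$, it follows that $K=\Omega(\kappa\ln(1/\varepsilon))$. $\square$
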